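# Nonlinear kernel density estimation for binned data: uniqueness and global convergence at every bandwidth

Claude

*Autonomous unpublished manuscript*

The Blower–Kelsall density estimate for binned data is a fixed point of an operator that alternately restores the observed bin proportions and smooths with a kernel. It is shown that, on the line, this fixed point is unique and that the iteration converges to it geometrically from any initial density that gives mass to each bin. There is no condition on the counts, the bin-widths or the bandwidth, and the kernel may be any continuous, symmetric and unimodal density. For the Gaussian kernel the rate is explicit, depends only on the ratio of the bandwidth to the largest bin-width, and has the best possible order as this ratio tends to zero. The proof rests on a data-processing inequality for relative entropy, obtained by applying fractional linear transformations to distribution functions.

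*Keywords:* binned data; data-processing inequality; density estimation; relative entropy; smoothed EM algorithm

## 1. Introduction

This paper determines the long-run behaviour of the iteration that Blower and Kelsall (2002) introduced for estimating a density from a histogram. Let $A_1,\dots,A_m$ be compact intervals of positive length with disjoint interiors, and put $A=\bigcup_jA_j$ and $\ell=\max_j|A_j|$. Suppose that $n_j>0$ of $N$ observations fall in $A_j$, and write $p_j=n_j/N$, so that $\sum_jp_j=1$. The bins need not abut, so empty bins may simply be discarded.

A *kernel* will mean a continuous probability density $K$ on $\mathbb R$ which is even and non-increasing on $[0,\infty)$. The main example is the Gaussian kernel of bandwidth $h$,

$$K(x)=(2\pi h^2)^{-1/2}\exp\{-x^2/(2h^2)\},\tag{1.1}$$

but compactly supported kernels, such as Epanechnikov's, are allowed. For $g\geqslant0$ we write $g(E)=\int_Eg$, and $g_E=g\,\mathbb I_E/g(E)$ for the conditional density on $E$. Let $\mathbb D$ be the set of probability densities on $\mathbb R$ that give positive mass to each bin. The estimate is a fixed point of

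$$Tg=\sum_{j=1}^mp_j\,K*g_{A_j},\qquad g\in\mathbb D,\tag{1.2}$$

and one computes it by iterating $\hat f_{k+1}=T\hat f_k$.

Blower and Kelsall proved that fixed points exist. Their Theorem 1.1 gives geometric convergence for the Gaussian kernel, starting from the histogram, when the counts, bins and bandwidth satisfy the hypotheses of their Theorem 7.1. Those hypotheses involve the logarithmic Sobolev constant $\kappa$ of the unknown limit. For a given histogram with at least three bins, they fail for all small $h$. Indeed, their (7.5) requires $(1+h^2\kappa/2)(1-c_1h^{1/2})>1-O(h)$, while their (7.6) keeps $c_1$ away from zero and their Proposition 5.3 keeps $\kappa$ bounded. Their general uniqueness result applies only to fixed points with the same bin integrals.

The scheme is an instance of the smoothed EM algorithm of Silverman *et al.* (1990), for which Latham (1995) and Crucinio *et al.* (2023) give existence theorems. It is also the locally constant case of the local EM algorithm of Braun *et al.* (2005) and Fan *et al.* (2011). These two papers allow overlapping intervals, and obtain convergence to a unique fixed point when the bandwidth is sufficiently large. They contain the closest results known to us. Eggermont and LaRiccia (1995) obtain a monotone algorithm by inserting a further, nonlinear smoothing step, but this changes the estimator.

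For binned data on the line, none of these restrictions is needed. Write $S(f|g)=\int f\log(f/g)$ for relative entropy.

**Theorem 1.1.** *For every kernel, and all bins and counts, $T$ has exactly one fixed point $\hat f$ in $\mathbb D$. There exists $\rho<1$, depending only on $K$ and the bin-widths, such that*

$$S(\hat f|Tg)\leqslant\rho\,S(\hat f|g),\qquad g\in\mathbb D.\tag{1.3}$$

*For every $\hat f_0\in\mathbb D$ the iterates satisfy $\|\hat f_k-\hat f\|_{L^1}=O(\rho^{k/2})$. For the Gaussian kernel, with any $h>0$, one can take*

$$\rho=1-\frac{h^2}{1000(\ell+2h)^2},\tag{1.4}$$

*and then, for every $\hat f_0\in\mathbb D$,*

$$\int_{-\infty}^\infty|\hat f_k(x)-\hat f(x)|\,\mathrm dx\leqslant\frac{\ell}{h}\,\rho^{(k-1)/2},\qquad k\geqslant1.\tag{1.5}$$

The bound (1.5) does not involve the counts, the number of bins, the smallest bin-width or the initial density. We have not optimized the number 1000. The order $h^2/\ell^2$ of $1-\rho$ as $h/\ell\to0$ cannot be improved, by Proposition 7.2.

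The convergence also holds uniformly in relative error. This implies the convergence in entropy and in transportation cost that Blower and Kelsall considered.

**Corollary 1.2.** *In the setting of Theorem 1.1, for each $\hat f_0\in\mathbb D$ there exists $C$ such that, for $k\geqslant2$,*

$$|\hat f_k(x)-\hat f(x)|\leqslant C\rho^{k/2}\hat f(x)\quad(x\in\mathbb R),\qquad S(\hat f_k|\hat f)\leqslant C^2\rho^k.$$

*If $K$ has finite variance, then there are random variables $X$ and $X_k$, with densities $\hat f$ and $\hat f_k$, such that $\mathbb E|X-X_k|^2=O(\rho^{k/2})$.*

The difficulty is that restoring the mass of $A_j$ multiplies its share of the entropy by $p_j/\hat f(A_j)$, which may exceed one. However, the fixed-point equation implies that $f=\hat f_{A_j}$ satisfies

$$K*f\leqslant\theta f\quad\text{on }A_j,\qquad\theta=\hat f(A_j)/p_j.$$

We show that this pointwise inequality alone forces $S(K*f|K*g)\leqslant\rho\,\theta\,S(f|g)$ for all densities $g$ on $A_j$. Thus smoothing always gains more than rebinning loses.

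Bounds of this kind are called strong data-processing inequalities; see Ahlswede and Gács (1976). A constant valid for all pairs of densities on the bin, as studied by Ordentlich and Polyanskiy (2022), would not suffice here, since for Gaussian noise it is exponentially close to one when $h\ll\ell$. We place the limit in the first argument of $S$, as Csiszár and Tusnády (1984) did for the unsmoothed EM algorithm. Our use of fractional linear maps was suggested by the role of conformal transformations in the inequality of Onofri (1982) and the identity of Kazdan and Warner (1974). The argument uses the order of the line, and we make no claim about higher dimensions or overlapping bins.

Section 2 deals with existence and Section 3 collects facts about entropy. Section 4 proves the basic inequality, with constant $\theta$, and Section 5 gains the factor $\rho$. Theorem 1.1 and Corollary 1.2 are deduced in Section 6. Section 7 treats dependence on the counts and sharpness of the rate.

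## 2. Existence and positivity of fixed points

Throughout, $J=[a,b]$ is a compact interval of positive length, and densities on $J$ are extended by zero to $\mathbb R$. Put $K_Jg=\mathbb I_J\,K*(g\,\mathbb I_J)$.

**Lemma 2.1.** *Let $\beta_J=\int_0^{|J|}K$. There exist an integer $n\geqslant1$ and $c>0$, depending only on $K$ and $|J|$, such that every integrable $g\geqslant0$ satisfies*

$$\int_JK_Jg\geqslant\beta_J\,g(J),\qquad K_J^ng\geqslant c\,g(J)\quad\text{on }J.$$

**Proof.** For $y\in J$, monotonicity of $K$ gives

$$\int_JK(x-y)\,\mathrm dx=\int_0^{y-a}K+\int_0^{b-y}K\geqslant\beta_J,$$

which proves the first inequality. Now choose $n$ with $K(|J|/n)>0$. The operator $K_J^n$ has the continuous integral kernel

$$\int_{J^{n-1}}K(x-x_1)K(x_1-x_2)\cdots K(x_{n-1}-y)\,\mathrm dx_1\cdots\mathrm dx_{n-1}.$$

The integrand is continuous, and is positive when the $x_i$ are equally spaced between $x$ and $y$. So the integral has a positive minimum on $J\times J$. □

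In particular $(Tg)(A_j)\geqslant p_j\beta_{A_j}$, so $T$ maps $\mathbb D$ into itself. The next proof is that of Blower and Kelsall (2002, Theorem 3.1), adapted to kernels that may vanish.

**Proposition 2.2.** *The operator $T$ has a fixed point in $\mathbb D$. Every fixed point is continuous, and is strictly positive on $A$.*

**Proof.** Let $\mathbb S$ be the closure in $C(A)$ of the set of functions $\sum_jp_jK*g_j$, where $g_j$ is a density on $A_j$. This set is convex. Since $K$ is bounded and uniformly continuous, it is compact by the Arzelà–Ascoli theorem. Each $g\in\mathbb S$ is non-negative and has $g(A_j)\geqslant p_j\beta_{A_j}$. Hence (1.2) defines a continuous map of $\mathbb S$ into itself, which has a fixed point by Schauder's theorem. Formula (1.2) extends it to a fixed point in $\mathbb D$.

Continuity of fixed points is clear. For $g\in\mathbb D$ we have $g(A_j)\leqslant1$, so $Tg\geqslant p_jK_{A_j}g$. With $n$ and $c$ given by Lemma 2.1 for $A_j$, it follows that

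$$T^ng\geqslant c\,p_j^n\,g(A_j)>0\quad\text{on }A_j.\tag{2.1}$$

This gives positivity. □

## 3. Entropy on windows

Let $\sigma(u|v)=u\log(u/v)-u+v$, with $\sigma(0|v)=v$, and $\sigma(u|0)=\infty$ for $u>0$. This function is non-negative, lower semicontinuous, jointly convex and homogeneous of degree one; hence it is subadditive. For probability densities, $S(f|g)=\int\sigma(f|g)$. Thus $S$ is jointly convex. We also use the data-processing inequality and the Csiszár–Pinsker inequality (see Cover and Thomas 2006),

$$S(K*f|K*g)\leqslant S(f|g),\qquad\|f-g\|_{L^1}^2\leqslant2S(f|g).\tag{3.1}$$

When $f(E),g(E)>0$, direct calculation gives

$$\int_E\sigma(f|g)-\sigma\big(f(E)\big|g(E)\big)=f(E)\,S(f_E|g_E)=\min_{c>0}\int_E\sigma(f|cg),\tag{3.2}$$

the minimum being attained at $c=f(E)/g(E)$.

Let $U_s=(2s)^{-1}\mathbb I_{[-s,s]}$. Every kernel has Khinchin's representation (Feller 1971, Section V.9)

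$$K=\int U_s\,\mu(\mathrm ds),\tag{3.3}$$

where $\mu(\mathrm ds)=-2s\,\mathrm dK(s)$ is a probability measure on $(0,\infty)$. For densities $f,g$ with distribution functions $F,G$, define the entropy on windows of length $s$ by

$$S_s(f|g)=\frac1s\int_{-\infty}^\infty\sigma\big(F(x+s)-F(x)\,\big|\,G(x+s)-G(x)\big)\,\mathrm dx=S(U_{s/2}*f\,|\,U_{s/2}*g).$$

This too is jointly convex. We call a density on $J$ *regular* if it is bounded above and below on $J$ by positive constants.

**Lemma 3.1.** *For regular densities $f,g$ on $J$,*

$$S(K*f|K*g)\leqslant\int S_{2s}(f|g)\,\mu(\mathrm ds),\qquad S_{2s}(f|g)\leqslant S_s(f|g)\leqslant\min\{1,|J|/s\}\,S(f|g).$$

**Proof.** The first inequality follows from (3.3) and convexity. For the second, cut each window of length $2s$ in half and use subadditivity.

For the third, (3.2) bounds the integrand of $S_s$ by $\int_x^{x+s}\sigma(f|g)$. Each $y\in J$ lies in $[x,x+s]$ for a set of $x$ of measure $s$, so $S_s\leqslant S$. If $s>|J|$, the windows with $x\in[b-s,a]$ contain $J$ and contribute $\sigma(1|1)=0$. When these are omitted, each $y\in J$ is covered for a set of $x$ of measure $|J|$. □

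## 4. A data-processing inequality

In this section $\mu$ is any probability measure on $(0,\infty)$, and $K$ is defined by (3.3); it need not be continuous.

**Theorem 4.1.** *Let $f$ and $g$ be regular densities on $J$, and suppose that $K*f\leqslant\theta f$ on $J$. Then*

$$\int S_s(f|g)\,\mu(\mathrm ds)\leqslant\theta\,S(f|g).\tag{4.1}$$

**Proof.** We first differentiate both sides along a one-parameter deformation of $g$. The increasing fractional linear bijections of $[0,1]$ are the maps

$$\phi_t(u)=\frac{\mathrm e^tu}{1-u+\mathrm e^tu},\qquad t\in\mathbb R.$$

The map $\phi_t$ multiplies the odds $u/(1-u)$ by $\mathrm e^t$. Let $g^t$ be the regular density with distribution function $G^t=\phi_t\circ G$. From

$$\phi_t(v)-\phi_t(u)=\frac{\mathrm e^t(v-u)}{(1-u+\mathrm e^tu)(1-v+\mathrm e^tv)}$$

we obtain, whenever $G(y)>G(x)$,

$$\frac{\partial}{\partial t}\log\{G^t(y)-G^t(x)\}=1-G^t(x)-G^t(y).$$

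Likewise $\partial_t\log g^t=1-2G^t$ on $J$. These derivatives are bounded by one in absolute value, which justifies differentiating under the integrals below. Put $D=G^t-F$, which vanishes outside $J$. Since $\int f(2F-1)=0$,

$$\frac{\mathrm d}{\mathrm dt}S(f|g^t)=\int f\,(2G^t-1)=2\int fD.$$

Similarly,

$$\frac{\mathrm d}{\mathrm dt}S_s(f|g^t)=\frac1s\int\{F(x+s)-F(x)\}\{G^t(x)+G^t(x+s)-1\}\,\mathrm dx.$$

If $G^t$ is replaced by $F$, this integrand becomes $\chi(x+s)-\chi(x)$, where $\chi=F^2-F$ has compact support, and the integral vanishes. Subtracting, we find

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}S_s(f|g^t)&=\frac1s\int\{F(x+s)-F(x)\}\{D(x)+D(x+s)\}\,\mathrm dx\\&=\frac1s\int D(x)\{F(x+s)-F(x-s)\}\,\mathrm dx=2\int(U_s*f)\,D.\end{aligned}$$

Now fix $\theta'>\theta$. For a compact interval $I\subseteq J$ of positive length, write $g_I^t=(g_I)^t$, and let $F_I$ and $G_I^t$ be the distribution functions of $f_I$ and $g_I^t$. Define

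$$\Psi(I,t)=\theta'S(f_I|g_I^t)-\int S_s(f_I|g_I^t)\,\mu(\mathrm ds).$$

This is jointly continuous in $t$ and the endpoints of $I$, by dominated convergence. Indeed, locally in these parameters, $g_I^t/f_I$ is bounded above and below on $I$ by positive constants, and $f_I$ is at most a constant multiple of $f$. The calculation above, applied on $I$, gives

$$\frac{\partial\Psi}{\partial t}(I,t)=2\int_I(\theta'f_I-K*f_I)\,(G_I^t-F_I).\tag{4.2}$$

The first factor in the integrand is strictly positive, since on $I$ we have $K*f_I\leqslant(K*f)/f(I)\leqslant\theta f_I$.

We claim that $\Psi\geqslant0$. Suppose not. By Lemma 3.1,

$$\Psi(I,t)\geqslant\Big\{\theta'-\int\min(1,|I|/s)\,\mu(\mathrm ds)\Big\}S(f_I|g_I^t),$$

so there exists $d_0>0$ such that $\Psi(I,t)\geqslant0$ for all $t$ whenever $|I|<d_0$.

Next let $\mathrm e^{t_0}=\sup_J(g/f)/\inf_J(g/f)$. At each interior point of $I$, the ratio of the odds of $G_I^0$ to the odds of $F_I$ lies between $\mathrm e^{-t_0}$ and $\mathrm e^{t_0}$. Hence $G_I^t-F_I$ is positive throughout the interior of $I$ when $t>t_0$, and negative there when $t<-t_0$. By (4.2), $\Psi(I,\cdot)$ is strictly increasing on $[t_0,\infty)$ and strictly decreasing on $(-\infty,-t_0]$.

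It follows that $\Psi$ attains a negative minimum, and that its minimizers form a closed subset of the compact set $\{(I,t):|I|\geqslant d_0,\ |t|\leqslant t_0\}$. Choose a minimizer $(I,t)$ for which $|I|$ is least.

At this minimizer (4.2) vanishes, so the continuous function $G_I^t-F_I$ has a zero $x_0$ in the interior of $I$. Let $x_0$ divide $I$ into a left part $I'$ and a right part $I''$, and put $\lambda=F_I(x_0)=G_I^t(x_0)\in(0,1)$. The distribution function of $g_I^t$ conditioned on $I'$ is obtained from that of $g_{I'}$ by an increasing fractional linear bijection of $[0,1]$. This conditional density is therefore $g_{I'}^{t'}$ for some $t'$. The same applies to $I''$, so

$$f_I=\lambda f_{I'}+(1-\lambda)f_{I''},\qquad g_I^t=\lambda g_{I'}^{t'}+(1-\lambda)g_{I''}^{t''}.$$

Since $I'$ and $I''$ do not overlap,

$$S(f_I|g_I^t)=\lambda S(f_{I'}|g_{I'}^{t'})+(1-\lambda)S(f_{I''}|g_{I''}^{t''}).$$

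For $S_s$ the same relation holds with $\leqslant$, by convexity. Consequently

$$\Psi(I,t)\geqslant\lambda\Psi(I',t')+(1-\lambda)\Psi(I'',t'').$$

Thus $(I',t')$ is also a minimizer, which contradicts the choice of $I$. This proves the claim. In particular $\Psi(J,0)\geqslant0$, and letting $\theta'\downarrow\theta$ gives (4.1). □

## 5. Strict contraction

Theorem 4.1 controls windows of length $s$, whereas Lemma 3.1 requires only windows of length $2s$. We now measure the gain from doubling the window. To do so we apply Theorem 4.1 again, in a coordinate that turns $f$ into a cosine.

**Lemma 5.1.** *Let $f,g$ be regular densities on $J$, and let $0<\delta\leqslant1$ and $s_0>0$. Suppose that either $|J|\leqslant s_0$ or*

$$\delta^2\{F(1-F)+\tfrac14\tan^2\delta\}\leqslant s_0^2f^2\quad\text{on }J.\tag{5.1}$$

*Then $S_{2s}(f|g)\leqslant(1-\delta^2/13)\,S_s(f|g)$ for all $s\geqslant s_0$.*

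**Proof.** Fix $s\geqslant s_0$ and $x\in[0,s)$. Divide $J$ into the cells $C_i=J\cap[x+is,x+(i+1)s)$, $i\in\mathbb Z$. Define a regular density $q$ by $q=f\,g(C_i)/f(C_i)$ on each cell of positive length. Then $q(C_i)=g(C_i)$ and

$$S(f|q)=\sum_i\sigma\big(f(C_i)\big|g(C_i)\big).\tag{5.2}$$

Let $H(E)$ denote the quantity (3.2) for the pair $f,q$, with $H(E)=0$ for null sets.

The function $z=\arcsin\{(2F-1)\cos\delta\}$ is an increasing bi-Lipschitz map of $J$ onto $J^*=[-\pi/2+\delta,\pi/2-\delta]$, and almost everywhere

$$z'=f\,\{F(1-F)+\tfrac14\tan^2\delta\}^{-1/2}.$$

Under (5.1) we have $z'\geqslant\delta/s_0$. So under either hypothesis, each interval $W_u=z^{-1}([u,u+\delta])$ has length at most $s$.

The map $z$ carries $f$ and $q$ to regular densities $f^*$ and $q^*$ on $J^*$, where $f^*(y)=\cos y/(2\cos\delta)$, and $S(f^*|q^*)=S(f|q)$. For $y\in J^*$ the cosine is non-negative on $[y-\delta,y+\delta]$, so

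$$U_\delta*f^*(y)\leqslant\frac1{2\delta}\int_{y-\delta}^{y+\delta}\frac{\cos w}{2\cos\delta}\,\mathrm dw=\frac{\sin\delta}{\delta}f^*(y).$$

We apply Theorem 4.1 to $f^*,q^*$, with the unit mass at $\delta$ as mixing measure, and obtain

$$\frac1\delta\int H(W_u)\,\mathrm du=S(f^*|q^*)-S_\delta(f^*|q^*)\geqslant\Big(1-\frac{\sin\delta}\delta\Big)S(f|q).\tag{5.3}$$

If $W_u$ is non-empty, let $i(u)$ be the index of the cell containing its left endpoint, so that $W_u\subseteq C_{i(u)}\cup C_{i(u)+1}$. Let $c_i$ be the minimizing constant in (3.2) for $H(C_i\cup C_{i+1})$. Each point of $J$ lies in $W_u$ for a set of $u$ of measure $\delta$. Hence

$$\frac1\delta\int H(W_u)\,\mathrm du\leqslant\sum_i\frac1\delta\int_{\{u:\,i(u)=i\}}\Big\{\int_{W_u}\sigma(f|c_iq)\Big\}\mathrm du\leqslant\sum_iH(C_i\cup C_{i+1}).\tag{5.4}$$

For $\delta\leqslant1$ we have $\frac12(1-\delta^{-1}\sin\delta)\geqslant\delta^2/12-\delta^4/240\geqslant\delta^2/13$. So (5.3) and (5.4) give

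$$\frac12\sum_i\sigma\big(f(C_i\cup C_{i+1})\big|g(C_i\cup C_{i+1})\big)=S(f|q)-\frac12\sum_iH(C_i\cup C_{i+1})\leqslant\Big(1-\frac{\delta^2}{13}\Big)S(f|q).$$

Now average over $x\in[0,s)$. The average of the left-hand side is $S_{2s}(f|g)$, and by (5.2) that of $S(f|q)$ is $S_s(f|g)$. □

For the Gaussian kernel, we verify (5.1) by comparing $f$ with a concave function.

**Lemma 5.2.** *Let $K$ be Gaussian with $h=1$, and put $L=|J|+2$ and $\varepsilon=1/(100L^2)$. Let $f$ be a positive continuous density on $J$ with $K*f\leqslant(1+\varepsilon)f$ on $J$. Then (5.1) holds with $s_0=1$ and $\delta=1/(5L)$.*

**Proof.** Let $Q(x)=\int_x^\infty K$ and $\Lambda(x)=2\{K(x)-|x|Q(|x|)\}$. Then $\Lambda$ is an even probability density, $\Lambda'(x)=-2\operatorname{sgn}(x)Q(|x|)$, and $\Lambda''$ is the distribution $2K$ minus a mass $2$ at the origin. The standard bounds $K(x)/(1+x)\leqslant Q(x)\leqslant(\pi/2)^{1/2}K(x)$ for $x\geqslant0$ show that, away from the origin,

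$$\Lambda\leqslant2K,\qquad\Lambda\leqslant|\Lambda'|\leqslant(2\pi)^{1/2}K.$$

The density $v=\Lambda*f$ has a Lipschitz derivative. Since $\varepsilon\leqslant1/400$, on $J$ we have

$$v\leqslant2.005f,\qquad|v'|\leqslant2.52f,\qquad v''=2(K*f-f)\leqslant2\varepsilon f\quad\text{a.e.}\tag{5.5}$$

The inequality $\Lambda\leqslant|\Lambda'|$ gives $v\leqslant v'$ to the left of $a$, and $v\leqslant-v'$ to the right of $b$. Thus

$$\int_{-\infty}^av\leqslant v(a),\qquad\int_b^\infty v\leqslant v(b),\qquad\text{whence}\quad\max_Jv\geqslant1/L.\tag{5.6}$$

Let $\Gamma(x,y)=(\min\{x,y\}-a)(b-\max\{x,y\})/|J|$ be the Green function of $J$, and put

$$u(x)=v(x)+2\varepsilon\int_J\Gamma(x,y)f(y)\,\mathrm dy,\qquad x\in J.$$

Then $u''=v''-2\varepsilon f\leqslant0$, so $u$ is concave. Moreover,

$$v(x)\leqslant u(x)\leqslant v(x)+2\varepsilon\min\{x-a,b-x\},\qquad|u'|\leqslant|v'|+2\varepsilon.$$

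Let $u$ attain its maximum, which is at least $1/L$, at $x_0$. Reflection interchanges $F$ and $1-F$, so it suffices to prove (5.1) at points $x\leqslant x_0$.

Concavity gives $x-a\leqslant L^2u(x)$. Therefore $u(x)\leqslant2.005f(x)+0.02u(x)$, and so

$$u(x)\leqslant2.1f(x),\qquad x-a\leqslant2.1L^2f(x).\tag{5.7}$$

Concavity and (5.5) also give

$$1/L\leqslant u(x)+|J|\,|u'(x)|\leqslant2.52Lf(x)+0.02/L,$$

and hence

$$1\leqslant2.6L^2f(x).\tag{5.8}$$

Since $\Lambda$ is even, $F(x)\leqslant2\int_{-\infty}^xv$. As $u$ is non-decreasing on $[a,x]$, (5.6)–(5.8) yield

$$F(x)\leqslant2(1+x-a)\,u(x)\leqslant2(2.6+2.1)(2.1)L^2f(x)^2\leqslant20L^2f(x)^2.$$

Finally, $\frac14\tan^2\delta\leqslant\delta^2=1/(25L^2)\leqslant L^2f(x)^2$ by (5.8). The left-hand side of (5.1) is therefore at most $\frac{21}{25}f(x)^2$. □

**Theorem 5.3.** *For each kernel $K$ and each $d>0$ there exists $\rho(K,d)<1$ with the following property. If $|J|=d$, and $f$ is a positive continuous density on $J$ with $K*f\leqslant\theta f$ on $J$, then*

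$$S(K*f|K*g)\leqslant\rho(K,d)\,\theta\,S(f|g)\tag{5.9}$$

*for every density $g$ on $J$. For the Gaussian kernel one can take $\rho(K,d)=1-h^2/\{1000(d+2h)^2\}$.*

**Proof.** It suffices to treat regular $g$. Indeed, suppose that $S(f|g)<\infty$, so that $f\log(g/f)$ is integrable. Truncate $g/f$ to the range $[1/n,n]$, multiply by $f$ and normalize. This gives regular densities $g_n$ with $g_n\to g$ in $L^1$ and $S(f|g_n)\to S(f|g)$, by dominated convergence. Then $K*g_n\to K*g$ pointwise, and (5.9) passes to the limit by Fatou's lemma.

Integrating the hypothesis over $J$ and using Lemma 2.1, we see that $\theta\geqslant\beta_J$. Suppose that $s_0$ and $\delta$ satisfy the hypotheses of Lemma 5.1, and also

$$\mu((0,s_0))\leqslant\tfrac23\beta_J.\tag{5.10}$$

Put $\gamma=\delta^2/13$. By Lemmas 3.1 and 5.1, followed by Theorem 4.1,

$$\begin{aligned}S(K*f|K*g)&\leqslant(1-\gamma)\int S_s(f|g)\,\mu(\mathrm ds)+\gamma\int_{(0,s_0)}S_s(f|g)\,\mu(\mathrm ds)\\&\leqslant\{(1-\gamma)\theta+\tfrac23\gamma\theta\}\,S(f|g)=\Big(1-\frac{\delta^2}{39}\Big)\theta\,S(f|g).\end{aligned}\tag{5.11}$$

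It remains to choose $s_0$ and $\delta$.

*General kernels.* If $\theta\geqslant2$, then (3.1) gives (5.9) with the factor $1/2$. If $\theta<2$, then Lemma 2.1 gives $f\geqslant2^{-n}K_J^nf\geqslant2^{-n}c$ on $J$. Choose $s_0$ so small that (5.10) holds, and let $\delta=\min\{1,2^{-n}cs_0\}$. Then (5.1) holds, because $F(1-F)+\frac14\tan^2\delta\leqslant1/(4\cos^21)<1$. These choices depend only on $K$ and $d$, so we can take $\rho(K,d)=1-\delta^2/39$.

*The Gaussian kernel.* By scaling we may assume that $h=1$. Let $L$ and $\varepsilon$ be as in Lemma 5.2. If $\theta\geqslant1+\varepsilon$, then (3.1) suffices, because $(1+\varepsilon)^{-1}\leqslant1-1/(1000L^2)$.

Otherwise take $s_0=\min\{1,d\}$ and $\delta=1/(5L)$. The first alternative in Lemma 5.1 holds if $d\leqslant1$, and the second holds by Lemma 5.2 if $d>1$. Here $\mu(\mathrm ds)=2s^2K(s)\,\mathrm ds$. Since $s^2$ increases and $K(s)$ decreases, Chebyshev's integral inequality gives

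$$\mu((0,s_0))\leqslant\frac{2s_0^2}3\int_0^{s_0}K\leqslant\frac23\beta_J.$$

So (5.11) applies, with $\delta^2/39=1/(975L^2)$. □

**Remark.** When $K(d)>0$ one can also take $\rho(K,d)=1-K(d)/\{2K(0)\}$, which is better for narrow bins. To see this, let $\mu'$ be the image of $\mu$ under the map that fixes $s<d$ and doubles $s\geqslant d$. On $[-d,d]$, the corresponding mixture (3.3) equals $K-K(d)/2$, which is at most $[1-K(d)/\{2K(0)\}]K$. By Lemma 3.1, $S(K*f|K*g)\leqslant\int S_s(f|g)\,\mu'(\mathrm ds)$. Now apply Theorem 4.1 to $\mu'$.

## 6. Convergence of the iteration

**Proof of Theorem 1.1.** Let $\hat f$ be a fixed point given by Proposition 2.2, and put $\alpha_j=\hat f(A_j)$. Let $\rho=\max_j\rho(K,|A_j|)$; for the Gaussian kernel this is (1.4). Each $\hat f_{A_j}$ is positive and continuous on $A_j$. Keeping only the $j$th term in $\hat f=T\hat f$, we obtain

$$K*\hat f_{A_j}\leqslant\frac{\alpha_j}{p_j}\hat f_{A_j}\quad\text{on }A_j.$$

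For $g\in\mathbb D$, we use in turn convexity, Theorem 5.3 and (3.2):

$$\begin{aligned}S(\hat f|Tg)&\leqslant\sum_jp_j\,S(K*\hat f_{A_j}|K*g_{A_j})\\&\leqslant\rho\sum_j\alpha_j\,S(\hat f_{A_j}|g_{A_j})\\&\leqslant\rho\int_A\sigma(\hat f|g)\leqslant\rho\,S(\hat f|g).\end{aligned}\tag{6.1}$$

This is (1.3).

Now let $\hat f_0\in\mathbb D$. By (2.1), $\hat f_k$ has a positive lower bound on $A$ for each sufficiently large $k$. The second line of (6.1) then shows that $S(\hat f|\hat f_{k+1})$ is finite. Hence $S(\hat f|\hat f_k)=O(\rho^k)$ as $k\to\infty$, and $\|\hat f_k-\hat f\|_{L^1}=O(\rho^{k/2})$ by (3.1). Taking $\hat f_0$ to be any other fixed point proves uniqueness.

For the Gaussian kernel, $S(K(\cdot-x)|K(\cdot-y))=(x-y)^2/(2h^2)$. By convexity, $S(K*f|K*g)\leqslant\ell^2/(2h^2)$ for any two densities on the same bin. The first line of (6.1) therefore gives $S(\hat f|\hat f_1)\leqslant\ell^2/(2h^2)$, whatever $\hat f_0$ may be. Thus

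$$S(\hat f|\hat f_k)\leqslant\frac{\ell^2}{2h^2}\,\rho^{k-1},\qquad k\geqslant1,$$

and (1.5) follows from (3.1). □

**Proof of Corollary 1.2.** The triangle inequality gives

$$\|g_{A_j}-\hat f_{A_j}\|_{L^1}\leqslant2\alpha_j^{-1}\|g-\hat f\|_{L^1},\qquad g\in\mathbb D.\tag{6.2}$$

Since $K$ is bounded, it follows from Theorem 1.1 that $\|\hat f_{k+1}-\hat f\|_{L^\infty}=O(\rho^{k/2})$. Now $\hat f$ has a positive lower bound on $A$, and $\hat f_{k+1}(A_j)\geqslant p_j\beta_{A_j}$. So, for some $C'$ and all $j$,

$$|(\hat f_{k+1})_{A_j}-\hat f_{A_j}|\leqslant C'\rho^{k/2}\hat f_{A_j},\qquad k\geqslant0.$$

Convolving with $p_jK$ and summing over $j$, we obtain $|\hat f_{k+2}-\hat f|\leqslant C'\rho^{k/2}\hat f$ on all of $\mathbb R$.

The entropy bound follows from $S(\hat f_k|\hat f)\leqslant\int(\hat f_k-\hat f)^2/\hat f$. Finally, couple each $X_k$ with $X$ so that they agree on the common mass $\min\{\hat f,\hat f_k\}$. Then

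$$\mathbb E|X-X_k|^2\leqslant2\int x^2|\hat f_k(x)-\hat f(x)|\,\mathrm dx\leqslant2C\rho^{k/2}\int x^2\hat f(x)\,\mathrm dx,$$

and the last integral is finite when $K$ has finite variance. □

## 7. Stability and sharpness

Since $\rho$ does not depend on the counts, the same argument controls the effect of changing them.

**Proposition 7.1.** *Let $\hat f$ and $\tilde f$ be the fixed points for the same kernel and bins, with positive proportions $(p_j)$ and $(\tilde p_j)$ respectively. Then*

$$S(\hat f|\tilde f)\leqslant\frac1{1-\rho}\sum_{j=1}^mp_j\log\frac{p_j}{\tilde p_j}.$$

**Proof.** By subadditivity of $\sigma$ and the two fixed-point equations,

$$S(\hat f|\tilde f)\leqslant\sum_jp_j\log\frac{p_j}{\tilde p_j}+\sum_jp_j\,S(K*\hat f_{A_j}|K*\tilde f_{A_j}).$$

The last sum is finite by Proposition 2.2 and (3.1), and is at most $\rho S(\hat f|\tilde f)$ by (6.1). □

We finish by showing that the rate (1.4) has the right order.

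**Proposition 7.2.** *Let $K$ be Gaussian, and let there be one bin $J$, of width $\ell$. There exist $\hat f_0\in\mathbb D$ and $c>0$ such that*

$$\|\hat f_k-\hat f\|_{L^1}\geqslant c\exp(-2\pi^2h^2k/\ell^2),\qquad k\geqslant0.$$

*Consequently, any $\rho$ for which (1.3) holds satisfies $1-\rho\leqslant4\pi^2h^2/\ell^2$.*

**Proof.** The operator $K_J$ on $L^2(J)$ is compact, self-adjoint and positive definite, with norm at most one. Its integral kernel is strictly positive, so its largest eigenvalue $\lambda_1$ is simple and has a positive eigenfunction. Since $\varphi_1=\hat f_J$ is a positive eigenfunction, it belongs to $\lambda_1$. Let $\varphi_2$ be a real eigenfunction for the second eigenvalue $\lambda_2$; it is continuous.

Let $u$ be a unit vector in the span of $\sin\{\pi(x-a)/\ell\}$ and $\sin\{2\pi(x-a)/\ell\}$ on $J$, extended by zero. With $\mathcal F$ the unitary Fourier transform, Jensen's inequality gives

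$$\langle K_Ju,u\rangle=\int\mathrm e^{-h^2\xi^2/2}|\mathcal Fu(\xi)|^2\,\mathrm d\xi\geqslant\exp\big(-\tfrac12h^2\|u'\|_{L^2}^2\big)\geqslant\exp(-2\pi^2h^2/\ell^2).$$

By the min–max principle, $\lambda_2/\lambda_1\geqslant\lambda_2\geqslant\exp(-2\pi^2h^2/\ell^2)$.

Take $\hat f_0$ proportional to $\varphi_1+\eta\varphi_2$, with $\eta>0$ so small that this function is strictly positive on $J$. Put $\eta_k=\eta(\lambda_2/\lambda_1)^k$. Then $(\hat f_k)_J$ is proportional to $\varphi_1+\eta_k\varphi_2$, so

$$(\hat f_k)_J-\hat f_J=\eta_k\,\frac{\varphi_2-\varphi_1\int\varphi_2}{1+\eta_k\int\varphi_2}.$$

The numerator is a fixed non-zero function, and the lower bound follows from (6.2). Since $S(\hat f|\hat f_1)$ is finite, (1.3) and (3.1) now force $\rho\geqslant\exp(-4\pi^2h^2/\ell^2)\geqslant1-4\pi^2h^2/\ell^2$. □
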